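# Pipelines of Single-Pass List Processing Programs: A Strict Hierarchy and the Undecidability of Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *pipelines* of the streaming data-string transducers of Alur and Černý, in which each transducer reads the output of the previous one. The data domain is any infinite total order. It is known that two such passes can do more than one. We prove that every further pass adds expressive power: there is a transducer whose $k$-th iterate, for every $k$, cannot be computed by a pipeline of fewer than $k$ transducers. This transducer tests data values only for equality, while the lower bound allows order tests and any number of states and variables.

We then ask whether a given pipeline can be fused into a shorter one. From a finite set of Wang tiles we construct a transducer, again with equality tests only. If the tiles do not tile the plane, each of its iterates can be computed in one pass. If they do, its $k$-th iterate needs exactly $k$ passes. Hence, for every $k\ge1$, it is undecidable whether a pipeline of $k+1$ transducers is equivalent to a pipeline of $k$.

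## 1 Introduction

We study what happens when single-pass list processing programs are run one after another. Alur and Černý [2] introduced *streaming data-string transducers* as a model of such programs, with effective translations to and from a class of imperative programs and a class of functional programs. They also observed that the model is not closed under composition. Reversing a list and then overwriting every entry with the first one maps $d_1\cdots d_n$ to $(d_n)^n$, which one transducer cannot do.

This example raises two questions. First, does some fixed number of passes suffice for all compositions? A collapse is plausible. Over a finite data domain one pass suffices. Moreover, a first pass can emit any fixed number of copies of its input, forwards or backwards, so a second pass can in effect sweep over the input many times. Second, can a compiler decide whether a given pipeline is longer than necessary?

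Over an infinite data domain, both answers are negative. We construct one transducer whose $k$-th iterate needs exactly $k$ passes. A shorter pipeline cannot even recognize the inputs on which this iterate is defined. The transducer decodes lists in which each value is hidden in a table and is selected by two keys, one on each side of the table. A sweep in either direction crosses the table knowing only one of the keys. We turn this observation into a lemma that eliminates one pass of an arbitrary pipeline at the cost of one layer of encoding.

We then let an acceptor decide which entries of a table may be selected. If only boundedly many entries are eligible at once, a transducer can store them all, and every iterate collapses to a single pass. Otherwise the lower bound applies in full. By reducing the tiling problem to this alternative, we show that no algorithm can distinguish pipelines of length $k\ge2$ that fuse into one pass from those in which no pass can be saved. In particular, it is undecidable whether the composition of two streaming transducers is a streaming transducer.

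## 2 Pipelines of streaming transducers

### 2.1 Transducers and pipelines

We recall the model of [2]. Fix an infinite totally ordered set $D$ of data values. A *data string* over a finite set $\Sigma$ of tags is a word over $\Sigma\times D$. When there is only one tag, we omit it and call the string *plain*.

A *streaming data-string transducer* (SDST) from $\Sigma$ to $\Gamma$ has finite sets $Q$ of states, $V$ of data variables, and $X$ of string variables. Initially the data variables are undefined and the string variables are empty. To read $(\sigma,d)$, the transducer stores $d$ in a distinguished variable $\mathit{curr}\in V$. It then takes at most one transition, determined by the state, the tag $\sigma$, and comparisons between $\mathit{curr}$ and the data variables.

A transition changes the state and performs a parallel assignment. Each data variable receives the value of a data variable, and each string variable receives the value of a word in $((\Gamma\times V)\cup X)^*$. The assignment is *copyless*: each string variable occurs at most once in all the right-hand sides together. A partial output function assigns such a word, without repeated string variables, to the last state. The result is undefined if the run blocks, or if this word or its value is undefined.

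The partial function computed by $S$ is written $[\![S]\!]$ and is called *streaming-regular*. An *acceptor* is an SDST without string variables, and its domain is a *streaming-regular language*. A machine is *equality-only* if its tests are Boolean combinations of equalities. A *control configuration* consists of a state and the values of the data variables. It determines the transitions taken on the rest of the input.

A *pipeline of length* $k\ge1$ is a sequence $S_1,\dots,S_k$ of SDSTs with matching alphabets. It computes $[\![S_k]\!]\circ\dots\circ[\![S_1]\!]$. We write $\mathrm{passes}(F)$ for the least length of a pipeline that computes $F$, and $F^k$ for the $k$-th iterate of $F$.

### 2.2 Properties

A pipeline outputs only values that occur in its input, and it commutes with order-preserving renamings of those values. Every finite total order embeds into $D$. Therefore, whether two pipelines are equivalent, or have the same domain, does not depend on $D$. From now on we take $D=\mathbb Q$.

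An SDST is *sequential* if it has one string variable $x$, and all its assignments to $x$ and all its output words have the form $x\,u$ with $u\in(\Gamma\times V)^*$. We use the same term for the function it computes. Such a pass can always be absorbed by the next one.

**Proposition 1.** *Given a sequential SDST $S_1$ and an SDST $S_2$, one can construct an SDST for $[\![S_2]\!]\circ[\![S_1]\!]$. It is sequential if $S_2$ is, and equality-only if $S_1$ and $S_2$ are.*

*Proof.* The new transducer has the data variables of both machines and the string variables of $S_2$. Its state records the two states, which data variables are defined, and how their values compare. In the equality-only case it records just the equalities. This information is maintained by comparing each input value with all defined variables.

When $S_1$ would append a word $u$, the new transducer performs the $|u|$ corresponding steps of $S_2$ at once. The recorded information decides their tests, and a composition of copyless assignments is copyless. The final output word of $S_1$ is treated in the same way. The result is undefined whenever either simulation fails. ∎

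## 3 Table lookup transductions

### 3.1 Definition

Let $L$ be a prefix-closed streaming-regular language over $\Delta$, given by an acceptor $A$. The *overlap* of $L$ is the supremum, over all data strings $u$, of the number of nonempty suffixes of $u$ that belong to $L$. We associate a transduction with $L$. Its tag alphabet is the disjoint union

$$\Theta=\Delta\cup\{\mathsf{left},\mathsf{right},\mathsf{key}_1,\mathsf{key}_2,\mathsf{val},\mathsf{chk}\}=\{\theta_1,\dots,\theta_{|\Theta|}\}.$$

*Tables:* A *record* is a string $(\mathsf{key}_1,a)(\mathsf{key}_2,b)(\mathsf{val},p)(\delta,d)$ with $\delta\in\Delta$. It has *keys* $(a,b)$ and *payload* $p$. A *table* is a sequence of records, and its *trace* is the data string formed by their fourth symbols. A record is *live* if the suffix of the trace that starts at this record belongs to $L$.

*Blocks:* A *block* is a string

$$(\mathsf{left},a)\;T\;U\;(\mathsf{right},b),$$

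where $T$ is a table and $U$, the *checklist*, is a string of symbols tagged $\mathsf{chk}$. Consider the last record of $T$ with keys $(a,b)$. If it exists, is live, and has a payload that occurs in $U$, then this payload is the *result* of the block. Otherwise the result is the empty string.

For example, let $T$ have two live records, with keys $(1,1)$ and $(1,2)$ and payloads $7$ and $8$, and let $U$ contain $8$ and $9$. The result is $8$ for $(a,b)=(1,2)$, and it is empty for $(a,b)=(1,1)$.

*Lookup:* The following transductions are undefined on inputs that do not have the stated form.

- $\mathrm{Look}$ maps a sequence of blocks, possibly empty, to the plain string of their results.
- $\mathrm{Swap}$ takes a sequence of blocks and moves the $\mathsf{right}$ symbol of each block to the position just after its $\mathsf{left}$ symbol.
- $\mathrm{Find}$ maps a sequence of blocks rearranged in this way to the plain string of their results.

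Thus $\mathrm{Look}=\mathrm{Find}\circ\mathrm{Swap}$.

*Parsing:* The total transduction $\mathrm{Parse}$ turns a plain string into a string over $\Theta$. It treats the first input value as *padding* and deletes all its occurrences. It cuts what remains, from left to right, into groups $d^{\,j}e$ with $j\ge1$ and $e\ne d$. Such a group produces $(\theta_j,d)$ if $j\le|\Theta|$. Longer groups, and an incomplete last group, produce nothing.

Conversely, let $w$ be a string over $\Theta$, and let $\sharp$ be a value not in $w$. The *code* of $w$ is obtained by replacing each symbol $(\theta_j,d)$ with $d^{\,j}\sharp$. If a fresh padding value is put in front of the code, and inserted at any other positions, then $\mathrm{Parse}$ returns $w$.

Finally, we define

$$R=\mathrm{Swap}\circ\mathrm{Parse},\qquad G=\mathrm{Find}\circ R=\mathrm{Look}\circ\mathrm{Parse},\qquad F_L=R\circ\mathrm{Find}.$$

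The transduction $G$ maps plain strings to plain strings, and $F_L$ maps strings over $\Theta$ to strings over $\Theta$. By associativity,

$$F_L^k=R\circ G^{k-1}\circ\mathrm{Find}\qquad\text{and}\qquad F_L^k\circ R=R\circ G^k.\tag{1}$$

**Proposition 2.** *From $A$ one can construct SDSTs for $R$ and $F_L$. They are equality-only if $A$ is.*

*Proof.* The input formats are regular conditions on tags. The transduction $\mathrm{Parse}$ is sequential. The transduction $\mathrm{Swap}$ needs one string variable for the output and one to buffer $TU$.

The transduction $\mathrm{Find}$ is also sequential. It stores the two keys at the start of a block. At each record with these keys, it stores the payload and restarts $A$ on the trace. It then looks for the stored payload in the checklist, and it appends the result when the block ends. Apart from the simulation of $A$, all tests are equalities. Now apply Proposition 1. ∎

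### 3.2 From finite overlap to a single pass

**Proposition 3.** *If $L$ has finite overlap, then $F_L^k$ is streaming-regular for every $k\ge1$.*

*Proof.* By (1) and Proposition 1, it suffices to show that $\mathrm{Look}$ is sequential.

While a table is being read, call a record a *candidate* if, in the part read so far, it is live and is the last record with its keys. Distinct candidates give distinct suffixes in $L$, so their number is at most the overlap. Since $L$ is prefix-closed, a record that is not a candidate never becomes one later.

The transducer stores the left key and, for each candidate, its keys, its payload, and a control configuration of $A$. After each record it advances these copies of $A$, starts a new copy, and discards the records that are not candidates. While reading the checklist, it marks the candidates whose payloads occur there. When it reads the right key, it appends the result. ∎

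## 4 Lower bounds on the number of passes

In this section we show that if $L$ has infinite overlap, then no pass in the computation of $F_L^k$ can be saved.

### 4.1 Templates

A *template* with *parameters* $y_1,\dots,y_m$ is a data string in which some positions carry a parameter in place of a value. The values at the other positions are its *constants*. For $\bar d\in\mathbb Q^m$, we write $Z[\bar d]$ for the string obtained from the template $Z$ by substituting $d_j$ for $y_j$.

Deleting all tags and constants from $Z$ leaves a word of parameters. We say that $Z$ has *width at most $c$* if each parameter forms at most $c$ maximal runs in this word.

Let $E$ be a transduction from plain strings to plain strings, and let $P$ be a total transduction on plain strings. We say that $P$ is *blind to* $E$ if there is $c\ge1$ with the following property. For every $m\ge1$, there are templates $W,Z$ with $m$ parameters and a nonempty open interval $I$ such that

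- $Z$ has width at most $c$ and at most $c$ distinct constants, and
- for all $\bar d\in I^m$, we have $E(W[\bar d])=d_1\cdots d_m$ and $P(W[\bar d])=Z[\bar d]$.

Intuitively, $E$ extracts the parameters, while $P$ moves them around without learning how they compare. Note that $c$ does not depend on $m$, and that the lengths of the templates are unrestricted.

A template of bounded width visits many of its parameters in a bounded number of sweeps. Call a word of integers *monotone* if it is non-decreasing or non-increasing.

**Lemma 1.** *For all $c,n\ge1$ there is $N$ such that the following holds. Let $\pi$ be a word over $\{1,\dots,N\}$ in which each letter forms at most $c$ maximal runs. Then there is $H\subseteq\{2,\dots,N\}$ of size $n$ such that the restriction of $\pi$ to $H$ is a concatenation of $c$ monotone words, some possibly empty.*

*Proof.* We may assume $n\ge3$. Write $i_s$ for the $s$-th run of the letter $i$ in $\pi$. Color each pair $i<j$ by the binary word, of length at most $2c$, that describes how the runs of $i$ and $j$ interleave. For large $N$, Ramsey's theorem gives a monochromatic set $H\subseteq\{2,\dots,N\}$ of size $n$. We consider only letters of $H$.

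All letters have the same number $c'\le c$ of runs. For $i\ne j$, whether $i_s$ precedes $j_t$ depends only on $s$, on $t$, and on whether $i<j$. In particular, the $s$-th runs appear in increasing or in decreasing order of their letters. Call this order $\prec_s$.

Call $s<c'$ a *break* if all $s$-th runs precede all $(s+1)$-th runs. If $s$ is not a break, then for some $i\neq j$ the runs $i_s,i_{s+1},j_s,j_{s+1}$ appear in this order. Hence $\prec_s$ and $\prec_{s+1}$ coincide, and $i_{s+1}$ precedes $j_s$ whenever $i\prec_s j$.

The breaks cut $\{1,\dots,c'\}$ into at most $c$ intervals, each with a single order $\prec$. For $s\le t$ in one interval and $i\prec j$, the run $i_t$ precedes $j_s$. We prove this by induction on $t-s$, the case $t=s$ being clear. For $t>s$, choose three letters $i\prec h\prec j$. Then $i_t$ precedes $h_{t-1}$, which precedes $j_s$. Since $H$ is monochromatic, the conclusion extends to all pairs $i\prec j$.

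Thus the runs indexed by one interval form a monotone word. By the definition of a break, these words follow one another. ∎

### 4.2 Eliminating one pass

**Lemma 2.** *Suppose $L$ has infinite overlap. If $P$ is blind to $E$, and $S$ is an SDST defined on all strings over the output alphabet of $P$, then $[\![S]\!]\circ P$ is blind to $G\circ E$.*

*Proof.* Let $c$ witness that $P$ is blind to $E$. Let $S$ have states $Q$, string variables $X$, and $r$ data variables. We first build an input consisting of blocks with empty results. We then change some blocks so that they return prescribed values, without changing the transitions taken by $S$.

*The blocks:* Put $M=3r\cdot16^c$, and choose a string $u$ with at least $M^2$ nonempty suffixes in $L$. Let $C$ consist of the values in $u$ and the following further distinct values: a padding value, a separator $\sharp$, a dummy value, keys $\alpha_1,\dots,\alpha_M$, and values $p_{ab},p'_{ab}$ for $1\le a,b\le M$. We choose them so that no element of $C$ lies strictly between $p_{ab}$ and $p'_{ab}$.

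Let $T$ be a table with trace $u$ in which, for each pair $(a,b)$, one live record has keys $(\alpha_a,\alpha_b)$ and payload $p_{ab}$. All other keys and payloads are the dummy value. Let $U$ list all the values $p'_{ab}$, and put

$$B_{ab}=(\mathsf{left},\alpha_a)\;T\;U\;(\mathsf{right},\alpha_b).$$

Each $B_{ab}$ has an empty result, since $p_{ab}$ does not occur in $U$. The codes of these blocks have a common length $\lambda$. Put $K=|Q|\,(c+|C|+1)^r$.

Now let $m$ be given. None of the preceding choices depends on $m$. Choose an integer $t$ such that $\ell=2ct$ satisfies

$$\ell\ge2mM^2\qquad\text{and}\qquad2^\ell>cK.$$

Take $N$ from Lemma 1 for $c$ and $n=\ell\lambda$. Take $W,Z,I$ from the blindness hypothesis, with parameters $z_1,\dots,z_N$. Shrink $I$ so that it contains no constant of $Z$. After an order-preserving renaming of $C$, we may assume $C\subseteq I$. Let $H$ be the set that Lemma 1 gives for the word of parameters of $Z$.

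For a sequence $\omega=(a_1,b_1),\dots,(a_\ell,b_\ell)$ of pairs, define $e(\omega)\in I^N$ as follows. The positions in $H$, in increasing order, carry the code of $B_{a_1b_1}\cdots B_{a_\ell b_\ell}$. All other positions, including the first, carry the padding value.

*Sweeps:* The set $H$ splits into $4\ell$ consecutive groups, which hold the left key, the table, the checklist, and the right key of each block. The groups do not depend on $\omega$.

By Lemma 1, we can cut $Z$ into $c$ factors, called *sweeps*, in each of which the indices from $H$ appear monotonically. Cut each sweep into $4\ell$ possibly empty *segments*, one per group, so that each segment contains all occurrences in that sweep of the parameters of its group. The segments follow the increasing or the decreasing order of the groups.

In $Z[e(\omega)]$, the table and checklist segments do not depend on $\omega$. A left-key segment of block $i$ depends only on $a_i$, and a right-key segment only on $b_i$.

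Consider a run of $S$ over one sweep of $Z[e(\omega)]$. Block $i$ is *exposed* in this run if some data variable holds $p_{a_ib_i}$ or $p'_{a_ib_i}$ at one of the three boundaries between the four segments of that block.

*Claim 1.* There is $\omega$ such that, in the run of $S$ on $Z[e(\omega)]$, at least $\ell/2$ blocks are exposed in no sweep.

Choose all $a_i$ and $b_i$ independently and uniformly. Fix a sweep and a control configuration $\gamma$, and run $S$ over that sweep from $\gamma$.

Suppose the sweep is increasing, and condition on $a_i$ and on the pairs of all blocks before $i$. This determines which earlier blocks are exposed. It also determines the at most $3r$ values held at the three boundaries of block $i$. Each of these values exposes the block for at most one choice of $b_i$. So block $i$ is exposed with conditional probability at most $3r/M=16^{-c}$. For a decreasing sweep, the same bound follows by conditioning on $b_i$ and on the blocks after $i$.

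Hence any $t$ given blocks are all exposed with probability at most $16^{-ct}=4^{-\ell}$. There are at most $2^\ell$ sets of blocks, so the probability that $t$ or more blocks are exposed is at most $2^{-\ell}$.

At most $K$ control configurations use only values from $C$ and constants of $Z$. Since $cK2^{-\ell}<1$, some $\omega$ exposes fewer than $t$ blocks for every sweep and every such starting configuration. In the actual run on $Z[e(\omega)]$, each sweep starts in one of these configurations. So fewer than $ct=\ell/2$ blocks are exposed altogether, which proves the claim.

*The new input template:* Fix this $\omega$, and call the run of $S$ on $Z[e(\omega)]$ the *reference run*. Since $\ell/2\ge mM^2$, there are blocks $i_1<\dots<i_m$ that are never exposed and have the same pair $(a,b)$. Write $p=p_{ab}$ and $p'=p'_{ab}$. Choose an open interval $I'\subseteq I$ with $I'\cap C=\{p,p'\}$.

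Turn $e(\omega)$ into a template $e'$ by replacing, for each $j$, all occurrences of $p$ and $p'$ in the code of block $i_j$ with a new parameter $y_j$. Let $W'=W[e']$ be the template obtained by substituting the entries of $e'$ for $z_1,\dots,z_N$. For $\bar d\in(I')^m$ we have $e'[\bar d]\in I^N$, and therefore

$$E(W'[\bar d])=e'[\bar d]\qquad\text{and}\qquad P(W'[\bar d])=Z[e'[\bar d]].$$

No $d_j$ equals the padding value or $\sharp$. So $e'[\bar d]$ still parses into $\ell$ blocks, with the same keys and traces as before. In block $i_j$, the selected payload is now $d_j$, and it occurs in the checklist. The other blocks still have empty results. Hence

$$(G\circ E)(W'[\bar d])=d_1\cdots d_m.$$

*The new output template:* Call the table and checklist segments of the blocks $i_1,\dots,i_m$ *windows*. Each of these blocks has $2c$ windows.

*Claim 2.* For every $\bar d\in(I')^m$, the run of $S$ on $Z[e'[\bar d]]$ takes the same transitions as the reference run. Its data variables have the same values too, except that inside a window of block $i_j$ they hold $d_j$ in place of $p$ or $p'$.

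We use induction over the segments. Outside the windows the two inputs are identical. Suppose both runs enter a table window of block $i_j$ in the same control configuration. Since the block is not exposed, no data variable holds a value in $I'$. The only value from $I'$ that the reference run reads in this window is $p$, and the other run reads $d_j$ at exactly those positions.

The values $p$ and $d_j$ compare in the same way with every value outside $I'$. So the two runs take the same transitions, and their data variables differ only by this replacement. At the end of the window the reference run does not hold $p$, again because the block is not exposed. The control configurations are thus equal once more. Checklist windows are handled identically, with $p'$ in place of $p$. This proves the claim.

By Claim 2, there is a template $Z'$ such that $[\![S]\!](P(W'[\bar d]))=Z'[\bar d]$ for all $\bar d\in(I')^m$. It is the output of the reference run, with $y_j$ in place of $p$ or $p'$ in the symbols created during the windows of block $i_j$. It has at most $c+|C|$ distinct constants.

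It remains to bound the width of $Z'$. The assignments performed during one window compose to a copyless assignment. This assignment has $|X|$ right-hand sides, which together contain at most $|X|$ occurrences of string variables. The newly created symbols therefore form at most $2|X|$ factors. Later assignments and the output function may discard these factors, but cannot split or duplicate them.

So all occurrences of $y_j$ in $Z'$ lie in at most $4c|X|$ factors, and these factors contain no other parameter. The number $\max(4c|X|,\,c+|C|)$ does not depend on $m$, and it witnesses that $[\![S]\!]\circ P$ is blind to $G\circ E$. ∎

### 4.3 The hierarchy

**Proposition 4.** *If $L$ has infinite overlap, then no pipeline of length less than $k$ has the same domain as $F_L^k$. In particular, $\mathrm{passes}(F_L^k)=k$ for every $k\ge1$.*

*Proof.* Suppose such a pipeline exists. By adding identity passes, we may assume that its length is $k-1$. Put an SDST for $R$ in front of it. By (1), we obtain a pipeline $S_1,\dots,S_k$ with the same domain as $R\circ G^k$.

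We make these transducers total by passing along a status symbol. On a nonempty input $w$ with first value $d$, the new first transducer outputs $(\mathsf{ok},d)\,[\![S_1]\!](w)$ if this is defined, and $(\mathsf{fail},d)$ otherwise. For $i>1$, the new $i$-th transducer maps $(\mathsf{ok},d)\,w$ to $(\mathsf{ok},d)\,[\![S_i]\!](w)$ if this is defined. It maps every other nonempty input to a $\mathsf{fail}$ symbol. Empty inputs give empty outputs. These functions are streaming-regular, because a state can record which variables are defined and whether the run has blocked.

Let $P$ be their composition. For nonempty $w$, the first tag of $P(w)$ tells whether $R(G^k(w))$ is defined.

The identity is blind to the identity, with $c=1$ and $W=Z=y_1\cdots y_m$. By $k$ applications of Lemma 2, $P$ is blind to $G^k$. Let $m$ be one more than the length of the code of a single $\mathsf{left}$ symbol, and take the corresponding $W,Z,I$.

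Let $\bar d\in I^m$ be a constant sequence. Let $\bar d'\in I^m$ consist of a padding value followed by the code of a $\mathsf{left}$ symbol. Then $\mathrm{Parse}(\bar d)$ is empty, while $\mathrm{Parse}(\bar d')$ is not a sequence of blocks. So $R\circ G^k$ is defined on $W[\bar d]$ and undefined on $W[\bar d']$. Both inputs are nonempty, since their images under $G^k$ are. But their images under $P$ are $Z[\bar d]$ and $Z[\bar d']$, which have the same tags. This is a contradiction.

The upper bound $\mathrm{passes}(F_L^k)\le k$ follows from Proposition 2. ∎

**Theorem 1.** *Over every infinite ordered data domain, there is an equality-only SDST $S$ such that $\mathrm{passes}([\![S]\!]^k)=k$ for all $k\ge1$. Moreover, no pipeline of length less than $k$ has the same domain as $[\![S]\!]^k$.*

*Proof.* The language of all data strings over a one-letter alphabet is prefix-closed, has infinite overlap, and is accepted without any tests. Apply Propositions 2 and 4. ∎

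## 5 Decision Problems

In this section we show that the length of a pipeline cannot be minimized algorithmically. A *Wang tile* is a unit square with colored sides, and adjacent tiles in a tiling must match on their common side. Berger [6] proved that it is undecidable whether a finite set $\tau$ of Wang tiles tiles the plane. By König's lemma, $\tau$ tiles the plane if and only if it tiles the $n\times n$ square for every $n$.

### 5.1 From tilings to acceptors

We define a language $L_\tau$ whose overlap is infinite exactly when $\tau$ tiles the plane. Each accepted suffix is responsible for one data value, and it checks the column labeled by that value in a sequence of tilings. The difficulty is that checked columns could be separated by columns that no suffix checks. We therefore make the input perform a backtracking search, during which the checked columns must at some point be adjacent.

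*Frames:* The tags are $\mathsf{new}$, $\mathsf{push}$, $\mathsf{pop}$, $\mathsf{head}$, and the tiles of $\tau$. Symbols with one of the first three tags are *markers*, and symbols tagged by tiles are *cells*. A *frame* extends from a marker to just before the next marker, or to the end of the string. It is *closed* if another frame follows it. A *row* is a $\mathsf{head}$ symbol together with the maximal sequence of cells after it.

The *stack* of a frame is the sequence of values of its $\mathsf{head}$ symbols. We write $s_i$ for the stack of frame $i$. The *predecessor* of a value in a stack is the value just before it, if there is one.

A value $x$ is *covered* at frame $i$ in either of two cases:

- $x$ occurs in $s_i$;
- $x$ occurs in an earlier stack, and in the last such stack $s_j$ it has a predecessor that occurs in all of $s_j,\dots,s_i$.

*The language:* $L_\tau$ contains the empty string. It also contains each string that begins with a symbol $(\mathsf{new},x)$ and satisfies the following conditions for every closed frame $i$. We call $x$ the *name* of this string.

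1. The value $x$ occurs at most once in $s_i$. If the marker of frame $i$ is $(\mathsf{new},z)$, then $s_i$ consists of $z$ alone. If in addition $i>1$, then $z\ne x$ and $s_{i-1}$ is empty.
2. Let $i>1$. If $x$ occurs in both $s_{i-1}$ and $s_i$, then it has the same predecessor in both, or none in either. If it occurs in exactly one of them, then it is last there. If it occurs only in $s_{i-1}$, then the marker of frame $i$ has tag $\mathsf{pop}$.
3. If the marker of frame $i$ has tag $\mathsf{pop}$, then $x$ is covered at frame $i-1$.
4. If $x$ occurs in $s_i$, then each row of frame $i$ has exactly one cell with value $x$, and the tiles of these cells match vertically in consecutive rows. If $x$ has a predecessor $p$ in $s_i$, then each of these cells directly follows a cell with value $p$, and the two tiles match horizontally.

The language is prefix-closed, since the conditions do not constrain the last frame.

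An equality-only acceptor for $L_\tau$ can be constructed from $\tau$. Between frames, it stores $x$ and the predecessor of $x$ in the last stack containing $x$. Within a frame, it also stores the value of the marker, the latest head and cell values, the current predecessor of $x$, and the value that precedes the cell of $x$ in the first row. Its state records the relevant tiles and finitely many flags, including whether $x$ is covered. It blocks at the next marker if a condition has been violated.

**Lemma 3.** *The language $L_\tau$ has infinite overlap if and only if $\tau$ tiles the plane. In that case, for every $n$ there is a string with exactly $n$ symbols tagged $\mathsf{new}$, which carry distinct values and each begin a suffix in $L_\tau$.*

*Proof.* Suppose $\tau$ tiles the plane, and take distinct values $z_1,\dots,z_n$. Consider the following recursive procedure, which operates on a stack and takes a possibly empty sequence of values.

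```
Visit(y1, ..., yq):
  for i := 1 to q { push yi;  Visit(y(i+1), ..., yq) }
  pop
```

For $j=1,\dots,n$, write a frame with marker $(\mathsf{new},z_j)$ and stack $z_j$, and then run $\mathrm{Visit}(z_1,\dots,z_{j-1})$. Record each operation by a $\mathsf{push}$ or $\mathsf{pop}$ frame with the resulting stack. In a frame whose stack has height $h$, fill the rows with a tiling of the $h\times h$ square, and label the columns by the values of the stack.

Conditions 1, 2 and 4 hold by construction for every suffix that starts at a $\mathsf{new}$ marker. For Condition 3, we use the following invariant: when Visit is called, each value introduced so far that is not an argument is covered. This holds for the outermost calls. During a call, the non-arguments are not pushed, and the initial stack remains in place until the final pop. So they stay covered until then.

After iteration $i$ of the loop, $y_i$ is not pushed again in this call, and its predecessor remains on the stack until the final pop. So $y_i$ also stays covered until then. This gives the invariant for the recursive calls, and it shows that all values introduced so far are covered just before each pop. Hence all $n$ suffixes belong to $L_\tau$.

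Conversely, suppose some string has $n+2$ nonempty suffixes in $L_\tau$, where $n\ge2$. We show that $\tau$ tiles the $n\times n$ square. The $n+1$ longest of these suffixes begin with closed frames. Let $Y$ be the set of names of the $n$ longest. By Condition 1, $|Y|=n$. Let the shortest of these $n$ suffixes have name $x_1$ and begin at frame $t_1$ of the whole string.

A closed frame with a $\mathsf{new}$ marker occurs after $t_1$. Thus some closed frame $e>t_1$ has an empty stack. Conditions 1–4 hold for every member of $Y$ from frame $t_1$ to frame $e$.

*Claim 3.* For each $k$ with $1\le k\le n$, there is a frame $t$ with $t_1\le t<e$ whose stack consists of $k$ distinct members of $Y$, and at which no other member of $Y$ is covered.

For $k=1$, take $t=t_1$. The stack is $x_1$, and no other member of $Y$ is covered because the preceding stack is empty.

Now let $k<n$, and let $s_t=x_1\cdots x_k$ be as in the claim. Let $t^*$ be maximal such that $x_k$ occurs in all of $s_t,\dots,s_{t^*}$. Then $t^*<e$. Applying Conditions 1 and 2 to $x_k,x_{k-1},\dots,x_1$ in turn shows that all these stacks begin with $x_1\cdots x_k$. Put $Y'=Y\setminus\{x_1,\dots,x_k\}$, which is nonempty. We use the following observation twice.

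> $(*)$ Suppose $y\in Y'$ is covered at a frame $i\in[t,t^*]$ but does not occur in $s_i$. Then there is $j$ with $t<j<i$ such that $y$ has a predecessor $p$ in $s_j$, the value $p$ occurs in all of $s_j,\dots,s_i$, and $p\notin\{x_1,\dots,x_{k-1}\}$.

Indeed, take $j$ and $p$ from the definition of being covered. If $j\le t$, then $y$ would be covered at $t$. Hence $j>t$. Each of $x_1,\dots,x_{k-1}$ occurs once in $s_j$ and is followed there by a value outside $Y'$, so none of them is $p$.

The value $x_k$ leaves the stack after frame $t^*$. By Condition 2, $s_{t^*}=x_1\cdots x_k$, and the next marker has tag $\mathsf{pop}$. By Condition 3, every member of $Y'$ is covered at $t^*$. In $(*)$ with $i=t^*$, the value $p$ can only be $x_k$. So there is a first frame $t'\in(t,t^*]$ in whose stack some $y\in Y'$ directly follows $x_k$.

By Condition 2 and the minimality of $t'$, the value $y$ does not occur in $s_{t'-1}$. It is therefore last in $s_{t'}$, that is, $s_{t'}=x_1\cdots x_k\,y$.

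Suppose another member of $Y'$ is covered at $t'$. The value $p$ given by $(*)$ occurs in both $s_{t'-1}$ and $s_{t'}$. It is thus different from $y$ and must be $x_k$. This contradicts the minimality of $t'$. So $t'$ satisfies the claim for $k+1$, which completes the induction.

For $k=n$, we obtain a closed frame with $n$ rows and a stack $x_1\cdots x_n$ that enumerates $Y$. By Condition 4, the cells with these values are consecutive in every row, and their tiles form a tiling of the $n\times n$ square. If the overlap is infinite, this holds for every $n\ge2$, so $\tau$ tiles the plane. ∎

### 5.2 Fusion

**Theorem 2.** *From a finite set $\tau$ of Wang tiles, one can construct an equality-only SDST $S_\tau$ such that, over every infinite ordered data domain and for all $k\ge1$,*

$$\mathrm{passes}([\![S_\tau]\!]^k)=\begin{cases}k&\text{if }\tau\text{ tiles the plane,}\\1&\text{otherwise.}\end{cases}$$

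*Proof.* Let $S_\tau$ be the SDST for $F_{L_\tau}$ given by Proposition 2. Apply Lemma 3 and Propositions 3 and 4. ∎

Berger's theorem, applied with the pipeline of $k+1$ copies of $S_\tau$, now gives the following.

**Corollary 1.** *Fix an infinite ordered data domain and $k\ge1$. It is undecidable whether a given pipeline of $k+1$ equality-only SDSTs is equivalent to some pipeline of $k$ SDSTs. This remains true under the promise that the least possible length is either $1$ or $k+1$.*

The gap also rules out approximation. For pipelines of a fixed length $k\ge2$, the number $k$ is an upper bound that is within a factor $k$ of the optimum. No algorithm always returns an upper bound within a smaller factor.

SDSTs can be effectively translated to and from the single-pass imperative programs and the single-pass list processing functions of [2, Propositions 5–9]. Hence the hierarchy is strict, and fusion is undecidable, for both classes of programs.

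### 5.3 Weakest preconditions

Checking an SDST against a precondition and a postcondition given by acceptors is in PSPACE [2, Theorem 2]. In contrast, one cannot decide whether the weakest precondition can be written as an acceptor, even for a fixed program without tests. Let $\mathrm{Rot}$ be the streaming-regular transduction that moves the last symbol of a nonempty string to the front.

**Theorem 3.** *Over an infinite ordered data domain, it is undecidable whether the inverse image under $\mathrm{Rot}$ of the language of a given equality-only acceptor is streaming-regular.*

*Proof.* Add a tag $\mathsf{ask}$. Let $K_\tau$ consist of the strings $u\,(\mathsf{ask},x)$, with $u$ over the tags of $L_\tau$, such that $(\mathsf{new},x)$ occurs in $u$ and the suffix of $u$ starting at its last occurrence is in $L_\tau$. After applying $\mathrm{Rot}$, an equality-only acceptor can check this condition. It stores $x$ and restarts the acceptor for $L_\tau$ at each $(\mathsf{new},x)$. So $K_\tau$ is an inverse image of the required form.

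If $\tau$ does not tile the plane, then the overlap of $L_\tau$ is finite. An acceptor recognizes $K_\tau$ by keeping all candidates together with their names, as in Proposition 3.

Suppose $\tau$ tiles the plane and an acceptor with $r$ data variables recognizes $K_\tau$. Take the string $u$ of Lemma 3 for $n=r+1$. After reading $u$, the acceptor does not hold one of the $r+1$ names, say $x$. Choose a value $x'$ that does not occur in $u$ and compares with all stored values as $x$ does. The acceptor treats $u\,(\mathsf{ask},x)$ and $u\,(\mathsf{ask},x')$ alike, but only the first is in $K_\tau$. This is a contradiction. ∎

## 6 Related Work

The closest earlier result is the separation of one pass from two in [2, Proposition 4]. We know of no earlier separation of the higher levels, and of no earlier study of the fusion problem for this model.

Over finite alphabets, streaming string transducers are equivalent to deterministic two-way transducers [3] and are closed under composition [8, 4]. Strict composition hierarchies are known for tree transducers and for nondeterministic two-way transducers [12]. For total deterministic macro tree transducers, however, the hierarchy collapses on functions of linear size increase [13]. All transductions in our hierarchy are deterministic and have linear size increase.

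Over infinite alphabets with equality, Bojańczyk and Stefański [7] recover closure under composition by erasing a register whenever it is used. Theorem 1 shows that, without this restriction, no fixed number of passes captures all compositions. Praveen [15] gives a machine-independent characterization of streaming register transducers with equality tests, in a semantics that records the origin of each output symbol. Our lower bounds concern only the input-output function. Colcombet and Manuel [10] prove a strict alternation hierarchy for a fixpoint logic on data words, whose modalities can jump between positions with equal values.

Clemente, Lasota and Piórkowski [9] prove that it is undecidable whether a nondeterministic register automaton has a deterministic equivalent. This does not directly apply to pipelines, whose stages are all deterministic. The language $K_\tau$ has an unambiguous register automaton, which guesses the position of the last $(\mathsf{new},x)$. So the proof of Theorem 3 extends their undecidability result to unambiguous automata, although with several registers rather than one.

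The removal of intermediate lists is a classical program optimization [16]. Dong and Li [11] recently determined the complexity of checking one particular fusion law for traversals with finite state and finite element types. Our problem asks whether any equivalent shorter pipeline exists.

The induction in Section 4 is modeled on round elimination in communication complexity [14]. Lemma 1 is a Ramsey argument of a kind familiar from oblivious branching programs [1], and it is close to the extraction of monotone, regularly interleaving subsequences in [5]. Here these ideas must cope with passes that rearrange their input, and whose data variables can carry unbounded information. The two bounds in the definition of blindness, on the width and on the number of constants, deal with these two difficulties.

## 7 Conclusions

We have shown that, over an infinite data domain, pipelines of streaming data-string transducers form a strict hierarchy, witnessed by the iterates of one transducer. The least length of an equivalent pipeline cannot be computed, and even the two extreme cases cannot be told apart. Both results need only equality tests in the given programs, and both hold against pipelines that also use the order.

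A complete fusion procedure must therefore restrict its input. Sequential first passes (Proposition 1) and single-use registers [7] are restrictions under which fusion always succeeds. It remains to find broad classes in which fusion sometimes fails but is decidable. Pipelines in which each stage keeps only one data value between steps are a natural first case, since they already include the counterexample of [2].
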